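# Lower Bounds on Translations for Modal Logic with Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study translations that remove the frame conditions $D,T,B,4,5$ from multi-agent modal logics with fixed points. A translation is *axiomatic* if it only adds instances of the frame axioms. It is *faithful* if every model of the input satisfies the output, and every model of the output yields a model of the input with the same initial valuation and no new valuations.

For logics with at least two agents we prove a dichotomy. If every agent has one of the logics K, D, T, K4, D4, S4, K45, D45, there is a faithful axiomatic translation with quadratically many distinct subformulas. Otherwise, and also for the single-agent logics B, DB and TB, faithful translations need $2^n$ subformulas on inputs of size $O(n)$ with one fixed point. If such a logic also has an agent without frame conditions, then no axiomatic translation, faithful or not, has polynomial size unless EXP has quasi-polynomial-size circuits. We also refute two translations whose correctness for least fixed points was left open by Aceto et al.

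## 1 Introduction

We ask how much a formula must grow when a translation removes its frame conditions. The logics are those of Aceto, Achilleos, Anastasiadi, Francalanza and Ingólfsdóttir [1, 2]. They have the syntax of the multi-agent $\mu$-calculus, and the relation of each agent obeys some of the conditions $D,T,B,4,5$.

Without recursion, a condition is removed in [1] by asserting its axiom for the subformulas of the input. With recursion, that paper treats $D$ directly, $T$ and $4$ by rewriting the modalities, and $B$ only in the absence of least fixed points. It leaves three questions open. Do axiom instances still work with recursion? Is the translation for $B$ correct for all formulas? How should symmetric and euclidean frames be translated in general? The journal version [2] covers every logic by encoding a tableau, at exponential cost.

Adding axiom instances is an established method. It underlies Kracht's reduction functions [14] and the axiomatic translation principle of Schmidt and Hustadt [17]. The closest result with recursion is De Giacomo's polynomial elimination of converse from PDL [8]. Work on the $\mu$-calculus over restricted frames, such as [3, 7], concerns expressiveness and decision problems. Succinctness bounds such as [9, 11] compare languages over a fixed class of models, whereas we fix the language and change the class. We know of no earlier lower bound for the translations considered here.

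Any lower bound has to restrict the translations. For example, logics whose agents are K or B are in EXP by Vardi's theorem on the two-way $\mu$-calculus [18]. They therefore reduce to the $\mu$-calculus through an encoding of Turing machines. Our two restrictions, given in Definition 2, both come from [1]. *Axiomatic* translations have the form proposed in [1, Example 2], but may instantiate the axioms with arbitrary formulas. *Faithful* translations may have any form, but must be correct in the manner of [1, Translations 1–4]: one direction keeps the model, and the other creates no valuations.

We measure size by the number of distinct subformulas, as in [1], and we allow arbitrarily many propositional variables. Our results are as follows.

- Instances for subformulas do not suffice for $T$ or $B$, and [1, Translation 5] fails for least fixed points (Examples 1 and 2).
- Suitably chosen instances give a faithful axiomatic translation of quadratic size when every agent is K, D, T, K4, D4, S4, K45 or D45 (Theorem 6).
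- For every other logic with at least two agents, and for single-agent B, DB and TB, faithful translations are exponential (Theorem 11). This is unconditional. In particular, multi-agent belief (D45) has a small faithful translation and multi-agent knowledge (S5) has none.
- If one of these logics also has a K-agent, a polynomial-size axiomatic translation would give quasi-polynomial-size circuits for EXP. If it has a K-agent and a symmetric agent, such a translation would give $\mathsf{EXP}\subseteq\mathsf{P/poly}$ (Theorem 12).

The lower bounds rest on one observation. When edges can be followed backwards, a least fixed point can compare $n$ bits across an edge, and the completed fixed point need not reveal which edge was used. We hide that edge among nested sets of successors, as in Makinson's recession frame [16]. Extracting circuits from a contradiction follows the idea of feasible interpolation [15], which Hrubeš applied to modal proof systems [12].

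Section 2 fixes the notation. Section 3 contains the counterexamples and the quadratic translation, and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 Definitions and Background

### 2.1 The Logics

Fix a finite set of agents, ranged over by $\alpha,\beta,\gamma$, and infinite sets of propositional and recursion variables. Formulas are given by
$$\varphi::=p\mid\neg p\mid\mathtt{tt}\mid\mathtt{ff}\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\gamma\rangle\varphi\mid[\gamma]\varphi\mid\mu X.\varphi\mid\nu X.\varphi .$$
Formulas are closed unless they arise as subformulas or we say otherwise. Negation is defined by duality. With one agent we write $\Box$ and $\Diamond$.

Each recursion variable $X$ has one binding formula $\mathsf{fx}(X)$, and we rename bound variables when necessary. The size $|\varphi|$ is the cardinality of the set $\mathsf{sub}(\varphi)$ of subformulas. Algorithms represent formulas with sharing. For $\chi\in\mathsf{sub}(\varphi)$, the closed formula $cl(\chi)$ is obtained by repeatedly replacing free variables $X$ by $\mathsf{fx}(X)$. A formula is *$\gamma$-modal* if it has the form $[\gamma]\chi$ or $\langle\gamma\rangle\chi$.

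Formulas have their usual semantics on Kripke models $M=(W,R,V)$, and $R_\gamma(w)$ is the set of $\gamma$-successors of $w$. Truth at $w$ depends only on the states reachable from $w$. The formulas
$$Inv(\varphi)=\nu Z.\Big(\varphi\wedge\bigwedge_\gamma[\gamma]Z\Big),\qquad Eve(\varphi)=\mu Z.\Big(\varphi\vee\bigvee_\gamma\langle\gamma\rangle Z\Big)$$
say that $\varphi$ holds in all, respectively some, of these states.

A logic $\mathbf L$ imposes on each agent $\gamma$ some of seriality ($D$), reflexivity ($T$), symmetry ($B$), transitivity ($4$) and euclideanness ($5$). There are fifteen resulting classes of frames $\mathbf L(\gamma)$, all listed in Definition 1. An *$\mathbf L$-model* is a model that meets the conditions of $\mathbf L$. Without qualification, "model" and "satisfiable" refer to arbitrary frames.

**Definition 1.** A logic is *easy* if each agent has one of K, D, T, K4, D4, S4, K45, D45. An agent $\beta$ is *hard* in $\mathbf L$ in each of the following cases:

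- (i) $\beta$ is the only agent, and $\mathbf L(\beta)$ is B, DB or TB;
- (ii) there is another agent, and $\mathbf L(\beta)$ is B, DB, TB, B4 or S5;
- (iii) there is another agent, and $\mathbf L(\beta)$ is K5 or D5.

Apart from single-agent B4, S5, K5 and D5, every logic is easy or has a hard agent.

### 2.2 Known Results

The *evaluation game* of $\theta$ on $M$ has positions $(w,\chi)\in W\times\mathsf{sub}(\theta)$. Verifier moves at disjunctions and diamonds, Refuter moves at conjunctions and boxes, and a player who cannot move loses. Play passes from $X$ to $\mathsf{fx}(X)$ and then to its body. Literals and constants are decided by their truth. Verifier wins an infinite play if the outermost variable visited infinitely often is bound by $\nu$. This is a parity game.

**Theorem 1** (see [4]). *Verifier has a winning strategy from $(w,\chi)$ if $M,w\models cl(\chi)$, and Refuter has one otherwise.*

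**Theorem 2** ([13]). *Every satisfiable formula has a finite model.*

**Theorem 3** ([5]). *Parity games with $N$ positions can be solved in time $N^{O(\log N)}$.*

## 3 Translations through Axiom Instances

### 3.1 Two Kinds of Translations

We use the axioms of [1]:
$$D:\ \langle\gamma\rangle\mathtt{tt}\qquad T:\ [\gamma]\psi\to\psi\qquad B:\ \langle\gamma\rangle[\gamma]\psi\to\psi$$
$$4:\ [\gamma]\psi\to[\gamma][\gamma]\psi\qquad 5:\ \langle\gamma\rangle[\gamma]\psi\to[\gamma]\psi .$$
Such a formula is an *$\mathbf L$-instance for $\psi$* if all $\mathbf L(\gamma)$-frames satisfy the corresponding condition. Every $\mathbf L$-instance holds throughout every $\mathbf L$-model. Given $\varphi$, the *label* of a state is the set of propositional variables of $\varphi$ that are true there.

**Definition 2.** A *translation for $\mathbf L$* is a map $f$ such that $\varphi$ is $\mathbf L$-satisfiable exactly when $f(\varphi)$ is satisfiable. It is *axiomatic* if each $f(\varphi)$ has the form $\varphi\wedge Inv(\bigwedge\Gamma_\varphi)$ for a finite set $\Gamma_\varphi$ of $\mathbf L$-instances.

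A formula $\theta$ is *faithful to $\varphi$* if the following hold.

- **(F1)** In $\mathbf L$-models, every state that satisfies $\varphi$ satisfies $\theta$.
- **(F2)** If $M,w\models\theta$, then $M',w'\models\varphi$ for some $\mathbf L$-model $M'$ such that $w'$ has the label of $w$, and every label of $M'$ occurs in $M$.

The translation $f$ is *faithful* if $f(\varphi)$ is always faithful to $\varphi$.

Conditions (F1) and (F2) imply equisatisfiability. Condition (F2) permits unfolding the model, copying or deleting states, and changing the relations arbitrarily. Our lower bounds do not assume that $f$ is computable.

### 3.2 Subformulas Do Not Suffice

Let $S(\varphi)$ consist of the formulas $cl(\chi)$, for $\chi\in\mathsf{sub}(\varphi)$, and their negations. The candidate translation of [1, Example 2] asserts the instances for all $\psi\in S(\varphi)$.

**Example 1** (Reflexivity). Let
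$$\xi=\mu X.\Box(\neg p_1\vee(\neg p_2\vee X)),\qquad\varphi=\Box p_2\wedge\Diamond(p_1\wedge\xi).$$
A reflexive state that satisfies $p_1$ and $p_2$ falsifies $\xi$, so $\varphi$ is not T-satisfiable.

Take states $0,1,2$ with labels $\{p_2\},\{p_1,p_2\},\{p_1\}$ and edges $0\to0$, $0\leftrightarrow1$, $1\to2$, $2\to2$. Then $\xi$ holds everywhere and $\varphi$ holds at $0$. An instance $\Box\psi\to\psi$ can fail only at state $1$, and only if the truth set of $\psi$ is $\{0,2\}$. The subformulas of $\varphi$ have truth sets $\{0\},\{2\},\{0,1\},\{1,2\}$ and $\{0,1,2\}$. Hence all instances for $S(\varphi)$ hold everywhere, and the candidate translation of $\varphi$ is satisfiable.

**Example 2** (Symmetry). Let
$$\xi=\mu X.\Box\Box(\neg p_2\vee\Box\Box(\neg p_1\vee X)),\qquad\varphi=(p_1\wedge\xi)\wedge\Diamond\Diamond p_2 .$$
Suppose that $w\models p_1\wedge\Diamond\Diamond p_2$ in a symmetric model. Refuter can walk from $w$ to the $p_2$-state and back forever, so $\xi$ fails at $w$. Thus $\varphi$ is not B-satisfiable.

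Take the model $0\leftrightarrow1\to2\leftrightarrow3$, with $p_1$ true only at $0$ and $p_2$ true only at $2$. State $0$ is not reachable from $2$, so $\xi$ holds everywhere. Hence $\varphi$ holds at $0$, and states $1$ and $3$ agree on $S(\varphi)$. For each edge $s\to t$, put $b(s,t)=s$, except that $b(1,2)=3$. Then $b(s,t)$ is a successor of $t$ that agrees with $s$ on $S(\varphi)$. So all instances of $B$ for $S(\varphi)$ hold everywhere.

The same formula defeats [1, Translation 5], which uses a fresh variable $p$:
$$\varphi\wedge Inv\Big(\Box\Diamond p\wedge\bigwedge_{\psi\in S(\varphi)}\big(\psi\to\Box\Box(p\to\psi)\big)\Big).$$
Take a state $(s,t,i)$ for each edge $s\to t$ and each $i\in\{0,1\}$. It carries the label of $t$, and also $p$ if $i=1$. Its successors are $(t,b(s,t),1)$ and all $(t,t',0)$ with $t\to t'$. If we ignore $p$, projection to the middle component is a bisimulation. Every state has a $p$-successor. Any $p$-state two steps from $(s,t,i)$ projects to some $b(t,t')$, which agrees with $t$ on $S(\varphi)$. So $(1,0,0)$ satisfies the displayed formula.

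### 3.3 A Quadratic Translation

Let $\mathbf L$ be easy. Write $[\gamma]^+\psi=\nu Z.[\gamma](\psi\wedge Z)$ and $\langle\gamma\rangle^+\psi=\mu Z.\langle\gamma\rangle(\psi\vee Z)$ for the modalities of the transitive closure $R_\gamma^+$. For each modality $O$ we define $O^*$ as below. The rows for $T$ and $4$ adapt [1, Translations 3 and 4].

| $\mathbf L(\gamma)$ | $[\gamma]^*\psi$ | $\langle\gamma\rangle^*\psi$ |
|---|---|---|
| K, D | $[\gamma]\psi$ | $\langle\gamma\rangle\psi$ |
| T | $\psi\wedge[\gamma]\psi$ | $\psi\vee\langle\gamma\rangle\psi$ |
| K4, D4 | $[\gamma]^+\psi$ | $\langle\gamma\rangle^+\psi$ |
| S4 | $\psi\wedge[\gamma]^+\psi$ | $\psi\vee\langle\gamma\rangle^+\psi$ |
| K45, D45 | $[\gamma]^+\psi$ | $\langle\gamma\rangle^+\psi\wedge[\gamma]^+\langle\gamma\rangle^+\psi$ |

Let $\chi^*$ result from $\chi$ by replacing each $O$ with $O^*$. For a given model, $\equiv$ and $\subseteq$ compare truth sets.

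**Lemma 4.** *If all $\mathbf L$-instances for $\psi$ and $\neg\psi$ hold throughout $M$, then $O\psi\equiv O^*\psi$ in $M$ for every modality $O$.*

*Proof.* The instances of $T$ give $[\gamma]\psi\subseteq\psi\subseteq\langle\gamma\rangle\psi$. The instance of $4$ for $\psi$ makes $[\gamma]\psi$ persist along $R_\gamma$, so $[\gamma]\psi\equiv[\gamma]^+\psi$. Dually, the one for $\neg\psi$ gives $\langle\gamma\rangle\psi\equiv\langle\gamma\rangle^+\psi$. The instance of $5$ for $\neg\psi$ makes $\langle\gamma\rangle\psi$ persist, so $\langle\gamma\rangle\psi\subseteq[\gamma]^+\langle\gamma\rangle\psi$. Each row follows. ∎

To show that two operators have the same least fixed point, one would normally compare them at both fixed points. For nested fixed points, this doubles the number of instances at every level. The next lemma shows that one comparison is enough.

Let $F(X)$ and $G(X)$ have no free variable other than $X$. Let $\lambda\in\{\mu,\nu\}$, $\xi=\lambda X.F$ and $\zeta=\lambda X.G$. Their *selector* is
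$$\kappa=(E\wedge\zeta)\vee(\neg E\wedge\xi),\qquad\text{where } E=\begin{cases}Eve(\xi\wedge\neg\zeta)&\text{if }\lambda=\mu,\\ Eve(\zeta\wedge\neg\xi)&\text{if }\lambda=\nu.\end{cases}$$

**Lemma 5.** *If $F(\kappa)\equiv G(\kappa)$ in $M$, then $\xi\equiv\zeta$ in $M$.*

*Proof.* Let $\lambda=\mu$. For $\lambda=\nu$, reverse all inclusions.

The set $N$ of states where $E$ fails is closed under successors, so restricting $M$ to $N$ preserves truth. On $N$ we have $\xi\subseteq\zeta$ and $\kappa\equiv\xi$. Hence $G(\xi)\equiv F(\xi)\equiv\xi$ on $N$, which gives $\zeta\subseteq\xi$ there. So $\xi\equiv\zeta$ on $N$.

It follows that $\kappa\equiv\zeta$ in all of $M$. Therefore $F(\zeta)\equiv G(\zeta)\equiv\zeta$, and so $\xi\subseteq\zeta$ in $M$. This means that $N$ contains every state. ∎

**Translation** (Selector Translation). Given $\varphi$, we define a closed formula $\sigma(X)$ for each of its recursion variables, outermost first. Let $\mathsf{fx}(X)=\lambda X.\chi$. Obtain $F$ from $\chi$, and $G$ from $\chi^*$, by replacing each free variable $Y\ne X$ with $\sigma(Y)$. Then $\sigma(X)$ is the selector of $\lambda X.F$ and $\lambda X.G$.

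Write $\chi\sigma$ for the result of applying $\sigma$ to all free variables of $\chi$. Let $\Gamma_\varphi$ consist of all $\mathbf L$-instances for $\chi\sigma$ and $\neg(\chi\sigma)$, where $\chi\in\mathsf{sub}(\varphi)$. Put
$$f(\varphi)=\varphi\wedge Inv\Big(\bigwedge\Gamma_\varphi\Big).$$

**Theorem 6.** *For every easy logic, $f$ is a faithful axiomatic translation. It is computable in polynomial time, and $|f(\varphi)|=O(|\varphi|^2)$.*

*Proof.* We build each of $\sigma(X)$, $\chi\sigma$ and their negations once, and share it afterwards. Each needs a constant number of copies of a subformula of $\varphi$ or $\varphi^*$, or of its dual, with earlier formulas $\sigma(Y)$ or $\neg\sigma(Y)$ at the leaves. So each contributes $O(|\varphi|)$ subformulas, which gives the size and time bounds. Condition (F1) holds because $\mathbf L$-instances are valid in $\mathbf L$-models.

For (F2), let $M,w\models f(\varphi)$. Let the propositional formulas $\pi_0$ and $\pi$ describe the label of $w$ and the set of labels of $M$. Apply Theorem 2 to $f(\varphi)\wedge\pi_0\wedge Inv(\pi)$ and discard unreachable states. We may thus assume that $M$ is finite and that $\Gamma_\varphi$ holds throughout $M$.

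We claim that $\chi\sigma\equiv\chi^*\sigma$ for all $\chi\in\mathsf{sub}(\varphi)$, and argue by induction. The atomic and Boolean cases are immediate. For a modality, the inductive hypothesis and Lemma 4 give
$$(O\chi)^*\sigma=O^*(\chi^*\sigma)\equiv O^*(\chi\sigma)\equiv O(\chi\sigma).$$
For $\lambda X.\chi$, the inductive hypothesis says that $F(\sigma(X))\equiv G(\sigma(X))$, and Lemma 5 applies. In particular, $M,w\models\varphi^*$.

We now change the relations of $M$ to obtain an $\mathbf L$-model $M'$. We do so in such a way that, for every set $P$ of states and every modality $O$,
$$O^*P\text{ evaluated in }M\ \subseteq\ OP\text{ evaluated in }M'.\tag{1}$$
Note that $R_\gamma$ is serial whenever $\mathbf L(\gamma)$ requires it, by the instance of $D$. For the first four rows of the table, let $R'_\gamma$ be, respectively, $R_\gamma$ and its reflexive, transitive and reflexive-transitive closures. Then (1) is an equality.

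For the last row, call a nonempty set $C$ *final* if $R^+_\gamma(x)=C$ for all $x\in C$. Let $R'_\gamma(u)$ be a final subset of $R_\gamma^+(u)$ if there is one, and empty otherwise. If $C$ is final and $x\in C$, then $R'_\gamma(x)=C$. Hence $R'_\gamma$ is transitive and euclidean. Inclusion (1) holds for boxes because $R'_\gamma\subseteq R_\gamma^+$.

Suppose that $u$ and all states of $R^+_\gamma(u)$ have $\gamma$-successors. A minimal set $R_\gamma^+(x)$ with $x\in R_\gamma^+(u)$ is then final, so $R'_\gamma(u)\neq\emptyset$. This shows that seriality is preserved. It also applies when $u$ satisfies $\langle\gamma\rangle^*P$. In that case any $x\in R'_\gamma(u)$ satisfies $\langle\gamma\rangle^+P$, so $R'_\gamma(u)=R_\gamma^+(x)$ meets $P$. This proves (1) for diamonds.

By (1), monotonicity and induction, the truth set of $\chi^*$ in $M$ is contained in that of $\chi$ in $M'$, under every environment. Hence $M',w\models\varphi$. ∎

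## 4 Lower Bounds

Throughout this section $n\ge1$, and $\beta$ is a hard agent of $\mathbf L$. We refer to cases (i)–(iii) of Definition 1. In cases (ii) and (iii) we fix an agent $\alpha\neq\beta$.

### 4.1 Comparing Colours with One Fixed Point

The *colour* of a state is the vector in $\{0,1\}^n$ of the truth values of $p_1,\dots,p_n$. A *source* is a state where a further variable $q$ holds. Define
$$Same_\gamma(\psi)=\bigwedge_{i=1}^n\Big(\big(p_i\wedge[\gamma](p_i\vee\psi)\big)\vee\big(\neg p_i\wedge[\gamma](\neg p_i\vee\psi)\big)\Big).$$
This formula holds at $w$ exactly when every $\gamma$-successor of $w$ satisfies $\psi$ or has the colour of $w$.

Let $Step_\gamma(\psi)=Same_\gamma(\mathtt{ff})\wedge\langle\gamma\rangle\psi$. Let $\Delta(\psi)$ be $\psi$ in case (i), $Step_\alpha(\psi)$ in case (ii), and $Step_\alpha(Step_\beta(\psi))$ in case (iii). For a formula $\eta$, put
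$$Match(\eta)=\mu X.\,\Delta\Big(\neg q\wedge\langle\beta\rangle\big(q\wedge\eta\wedge Same_\beta(q\vee X)\big)\Big).$$

**Lemma 7.** *If $w\models Match(\eta)$ in an $\mathbf L$-model, then some source reachable from $w$ has the colour of $w$ and satisfies $\eta$.*

*Proof.* Let $P$ be the set of states for which the conclusion holds. It suffices to show that $P$ is a prefixed point.

Let $w$ satisfy the body of $Match(\eta)$ with $X$ interpreted as $P$. Then $w$ reaches a non-source $u$ of its own colour, and $u$ has a $\beta$-successor $v$ that satisfies $q\wedge\eta\wedge Same_\beta(q\vee X)$.

Moreover, $vR_\beta u$. In cases (i) and (ii) this is symmetry. In case (iii), $u$ is a $\beta$-successor of some state, so euclideanness gives first $uR_\beta u$ and then $vR_\beta u$. Hence $u\in P$, or $u$ has the colour of $v$, and then again $u\in P$. Therefore $w\in P$. ∎

### 4.2 Ladders and Probes

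Let $\emptyset\ne A\subseteq\{0,1\}^n$, and let $c_0,c_1,\dots$ be a sequence in $A$ that lists every element infinitely often.

**Definition 3.** A *ladder for $A$* is an $\mathbf L$-model with sources $v_{c,k}$ of colour $c$, for $c\in A$ and $k\in\mathbb N$, and with the following structure.

In case (i), the remaining states are non-sources $u_j$ of colour $c_j$, for $j\in\mathbb N$. The relation is the reflexive and symmetric closure of the set of all pairs $(u_i,u_j)$ and all pairs $(u_j,v_{c,k})$ with $j\le k$.

In cases (ii) and (iii), there are non-sources $u_{j,k}$ of colour $c_j$, for $j\le k$. In case (iii), there are also non-sources $r_j$ of colour $c_j$. Put
$$C_k=\{u_{j,k}:j\le k\}\cup\{v_{c,k}:c\in A\},\qquad U_j=\{u_{j,k}:k\ge j\},$$
and add $r_j$ to $U_j$ in case (iii). We require that

- $R_\beta(w)=C_k$ for $w\in C_k$, and $R_\beta(r_j)=\{u_{j,j}\}$;
- $R_\gamma(w)=U_j$ for $w\in U_j$ and $\gamma\ne\beta$;
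- $R_\gamma(v_{c,k})$ does not depend on $k$, for $\gamma\neq\beta$.

In these two cases, further states are allowed. In all cases, variables other than $p_1,\dots,p_n,q$ are false at the named states. We call the states $u_j$ and $u_{j,k}$ the *$u$-states*.

A ladder without further states always exists. In case (i), the relation is reflexive and symmetric. In the other cases, put $R_\gamma(v_{c,k})=\{v_{c,l}:l\in\mathbb N\}$ for $\gamma\ne\beta$. All relations are then equivalence relations, except that $R_\beta$ is only serial and euclidean in case (iii).

**Lemma 8.** *If all states $v_{c,k}$ of a ladder satisfy $\eta$, then all its $u$-states satisfy $Match(\eta)$.*

*Proof.* We use induction on the first index $j$. The $\beta$-successors of $v=v_{c_j,j}$ are sources, $u$-states with first index below $j$, and one more state $u$. This state is $u_j$ or $u_{j,j}$, and it has the colour of $v$. By the inductive hypothesis, $v$ satisfies $q\wedge\eta\wedge Same_\beta(q\vee Match(\eta))$. So $u$ satisfies the argument of $\Delta$ in the unfolding of $Match(\eta)$.

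This settles case (i). Otherwise, all of $U_j$ has colour $c_j$, and each of its states has an $\alpha$-edge to $u$. In case (iii) each also has an $\alpha$-edge to $r_j$, whose only $\beta$-successor is $u$. So all of $U_j$ satisfies $Match(\eta)$. ∎

Now fix a formula $\theta$. The *$\gamma$-profile* of a state $w$ is the set of $\gamma$-modal $\chi\in\mathsf{sub}(\theta)$ with $w\models cl(\chi)$. Within one model, it depends only on $R_\gamma(w)$. We need a variant of bisimulation invariance.

**Lemma 9.** *Let $Z$ relate the states of two models. Suppose that for every $(w,w')\in Z$ the two states have the same valuation, and that for every agent $\gamma$ at least one of the following holds:*

- *(a) $w$ and $w'$ have the same $\gamma$-profile;*
- *(b) each state of $R_\gamma(w)$ is related to a state of $R_\gamma(w')$, and conversely.*

*Then related states agree on $cl(\chi)$ for every $\chi\in\mathsf{sub}(\theta)$.*

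*Proof.* Let $(w,w')\in Z$, and let Verifier have a winning strategy from $(w,\chi)$. Playing from $(w',\chi)$, she maintains a shadow play that follows this strategy, with the same formulas and with related states.

Suppose that the plays reach a $\gamma$-modal formula at a pair that satisfies (a). The shadow position is winning for her. By (a) and Theorem 1, so is the actual position, and she switches to a winning strategy from it. At any other modal position, (b) lets her continue both plays. If she never switches, the two plays have the same winner. The converse implication is symmetric. ∎

Let $H$ be a ladder, $h$ one of its $u$-states, and $c\in\{0,1\}^n$ any colour. The *probe* $H[h,c]$ extends $H$ by a non-source $x$ with
$$R_\beta(x)=R_\beta(h).$$
In case (iii), it also has a new non-source $y$ with $R_\beta(y)=\{x\}$. The new states have colour $c$, and all other variables are false there. For $\gamma\ne\beta$, the $\gamma$-successors of a new state are exactly the new states.

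No edge leads from an old state to a new one, so a probe is not an $\mathbf L$-model. Old states keep their truth values, and $x$ has the $\beta$-profile $t$ of $h$.

Whether $x\models\theta$ depends only on $c$ and $t$, and not otherwise on $A$, $H$ or $h$. To see this, apply Lemma 9 to the relation that matches the new states of two probes. We may therefore define $g_t:\{0,1\}^n\to\{0,1\}$ by
$$g_t(c)=1\iff H[h,c],x\models\theta .$$

**Lemma 10.** *If $\theta$ holds at all $u$-states of a ladder for $A$, then some $u$-state $h$ has a $\beta$-profile $t$ such that $g_t(c)=1$ for every $c\in A$.*

*Proof.* In case (i), the sets $R_\beta(u_j)$ decrease with $j$. So each modal subformula changes its truth value at most once along $u_0,u_1,\dots$, and the profile is constant from some $h=u_{j_0}$ on. Given $c\in A$, choose $j\ge j_0$ with $c_j=c$. Lemma 9 applies to $\{(u_j,x)\}$, so $x\models\theta$.

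In cases (ii) and (iii), let the *type* of a state consist of its valuation and its $\gamma$-profiles for $\gamma\neq\beta$. The type of $u_{j,k}$ depends only on $j$, and that of $v_{c,k}$ only on $c$. Hence the set of types in $C_k$ grows with $k$. Only finitely many types occur, so this set is constant from some $k_0$ on.

For $k,l\ge k_0$, relate the states of $C_k$ and $C_l$ that have equal types. This relation satisfies (b) for $\beta$ and (a) for the other agents. By Lemma 9, all states of $\bigcup_{k\ge k_0}C_k$ have the same $\beta$-profile $t$. Let $h=u_{k_0,k_0}$.

Given $c\in A$, choose $j\ge k_0$ with $c_j=c$. Relate every $u_{j,k}$ to $x$, and in case (iii) relate $r_j$ to $y$. All these pairs satisfy (b) for $\gamma\ne\beta$. For $\beta$, the pairs $(u_{j,k},x)$ satisfy (a), since $k\ge k_0$, and $(r_j,y)$ satisfies (b). By Lemma 9, $x\models\theta$. ∎

### 4.3 Faithful Translations

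Let $\varphi_n=\neg q\wedge Match(\mathtt{tt})$. This formula has size $O(n)$ and one fixed-point operator.

**Theorem 11.** *Let $\beta$ be a hard agent of $\mathbf L$. The least number of $\beta$-modal subformulas in a formula faithful to $\varphi_n$ is exactly $2^n$.*

*Proof.* Let $\theta$ be faithful to $\varphi_n$, with $m$ $\beta$-modal subformulas. For each nonempty $A\subseteq\{0,1\}^n$, take a ladder $H$ for $A$ without further states. By Lemma 8 and (F1), $\theta$ holds at its $u$-states. Lemma 10 gives a state $h$ with a profile $t_A$ such that $g_{t_A}$ is $1$ on $A$.

Conversely, suppose that $g_{t_A}(c)=1$. All sources of $H[h,c]$ have colours in $A$. By (F2), $\varphi_n$ holds at a state of colour $c$ in an $\mathbf L$-model whose sources all have colours in $A$. Lemma 7 gives $c\in A$.

Thus $A=g_{t_A}^{-1}(1)$, and the map $A\mapsto t_A$ is injective. Hence $2^m\ge2^{2^n}-1$, and so $m\geq 2^n$.

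For the upper bound, let $\hat c$ be the conjunction of literals that describes the colour $c$. The formula
$$\neg q\wedge\bigvee_{c\in\{0,1\}^n}\big(\hat c\wedge Eve(q\wedge\hat c)\big)$$
has $2^n$ $\beta$-modal subformulas. It satisfies (F1) by Lemma 7. It satisfies (F2) by Lemma 8, applied to a ladder for $\{c\}$ without further states. ∎

*Remark 1.* In case (i), the bound survives the use of any number of fresh variables on the same frame. Weaken (F1) to say that every $\mathbf L$-model satisfies $\varphi\to\theta$ at all states after some reinterpretation of the variables outside $\varphi$. Let $g_t(c)=1$ if $x\models\theta$ for some values of these variables at $x$. The proof of Lemma 10 still applies, with $x$ given the whole valuation of $u_j$, and the counting argument is unchanged.

### 4.4 Axiomatic Translations

An axiomatic translation only has to preserve satisfiability, so (F2) is no longer available. We replace it by letting the input formula describe the set $A$.

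**Theorem 12.** *Let $\mathbf L$ have a hard agent $\beta$ and an agent $\alpha$ with $\mathbf L(\alpha)=\mathrm K$. Let $f$ be an axiomatic translation for $\mathbf L$ with $|f(\varphi)|\le s(|\varphi|)$, where $s$ is nondecreasing. For every language $\Lambda\in\mathsf{EXP}$ there is a polynomial $P$ such that, with $N=s(P(n))$, the $n$-bit inputs of $\Lambda$ are decided by Boolean circuits of size*

1. *$O(N)$, if $\mathbf L(\beta)$ is B, DB, TB, B4 or S5;*
2. *$N^{O(\log N)}$, if $\mathbf L(\beta)$ is K5 or D5.*

*Proof.* Let $A=\Lambda\cap\{0,1\}^n$. We may assume that $A\ne\emptyset$.

*Describing $A$.* We encode computations in the manner of Fischer and Ladner [10]. Since EXP equals alternating polynomial space [6], $\Lambda$ is accepted by an alternating machine whose configurations are strings $z\in\{0,1\}^m$, with $m$ polynomial in $n$. Polynomial-size circuits compute the initial configuration $init(c)$, the two successors $next_0(z)$ and $next_1(z)$, and the predicates $acc(z)$ and $ex(z)$ for accepting and existential configurations. Halting configurations are their own successors.

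Let $Win$ be the least set that contains the accepting configurations, those with both successors in $Win$, and the existential ones with a successor in $Win$. Then $c\in A$ if and only if $init(c)\in Win$.

As size counts distinct subformulas, we may regard circuits as propositional formulas. Take new variables $z_1,\dots,z_m,d$. For $\ell\in\{d,\neg d\}$ and a tuple $e=(e_1,\dots,e_m)$ of propositional formulas, put
$$Go(\ell,e,\psi)=\langle\alpha\rangle(\ell\wedge\psi)\wedge\bigwedge_{i=1}^m\Big(\big(e_i\wedge[\alpha](\ell\to z_i)\big)\vee\big(\neg e_i\wedge[\alpha](\ell\to\neg z_i)\big)\Big).$$
With $G_0=Go(\neg d,next_0,Y)$ and $G_1=Go(d,next_1,Y)$, let
$$Run=\mu Y.\big(acc\vee(G_0\wedge G_1)\vee(ex\wedge(G_0\vee G_1))\big),\qquad\eta=Go(d,init,Run).$$
In any model, the states whose $z$-values lie in $Win$ form a prefixed point of the body of $Run$. So $\eta$ holds only at states with colours in $A$.

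Let $\mathcal C$ be the model whose states are the pairs $(z,b)\in\{0,1\}^m\times\{0,1\}$, where $b$ is the value of $d$. The $\alpha$-successors of $(z,b)$ are $(next_0(z),0)$ and $(next_1(z),1)$. All other agents have the identity relation. By induction on $Win$, the state $(z,b)$ satisfies $Run$ when $z\in Win$. Hence a state of colour $c\in A$ satisfies $\eta$ if its only $\alpha$-successor with $d$ is the state $(init(c),1)$ of $\mathcal C$.

Construct $\eta'$, $init'$ and $\mathcal C'$ in the same way for the complement of $\Lambda$, and put
$$\varphi=\eta'\wedge Same_\alpha(d)\wedge\langle\alpha\rangle\big(\neg d\wedge Match(\eta)\big).$$
Its size is at most a polynomial $P(n)$. Suppose that $\varphi$ held at a state of colour $c$ in an $\mathbf L$-model. The first conjunct would give $c\notin A$, and the other two would give $c\in A$ by Lemma 7. So $\varphi$ is not $\mathbf L$-satisfiable. Therefore $f(\varphi)=\varphi\wedge\theta$ is unsatisfiable, where $\theta=Inv(\bigwedge\Gamma_\varphi)$ and $|\theta|\le N$.

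*Recovering $A$ from $\theta$.* Take the ladder $H$ for $A$ whose further states are those of $\mathcal C$, with
$$R_\alpha(v_{c,k})=\{(init(c),1)\},\qquad R_\gamma(v_{c,k})=\{v_{c,l}:l\in\mathbb N\}\quad\text{for }\gamma\ne\alpha,\beta .$$
This is an $\mathbf L$-model because $\alpha$ has no frame conditions. So $\theta$ holds throughout $H$. Lemma 10 gives $h$ and $t$ such that $g_t$ is $1$ on $A$. We show that $g_t$ is $0$ elsewhere.

Suppose that $c\notin A$ and $H[h,c],x\models\theta$. All states $v_{c',k}$ satisfy $\eta$, so all $u$-states satisfy $Match(\eta)$ by Lemma 8. Hence every $v_{c',k}$ satisfies $q\wedge\eta\wedge Same_\beta(q\vee Match(\eta))$. One of these states is a $\beta$-successor of $x$. It follows that $x\models Match(\eta)$, through its $\alpha$-loop in case (ii) and through $y$ in case (iii).

Add to the probe a disjoint copy of $\mathcal C'$ and a state $w$ of colour $c$, with
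$$R_\alpha(w)=\{x,(init'(c),1)\},\qquad R_\gamma(w)=\{w\}\quad\text{for }\gamma\ne\alpha .$$
Then $w\models\varphi$. There are no $\mathbf L$-instances for the agent $\alpha$, and every instance for $\gamma\ne\alpha$ holds at a state that is its own only $\gamma$-successor. So $\Gamma_\varphi$ holds at $w$ and throughout $\mathcal C'$. It also holds at all states reachable from $x$, since $x\models\theta$. Thus $w\models\varphi\wedge\theta$, a contradiction. Hence $g_t$ is the characteristic function of $A$.

*Computing $g_t$.* Stop the evaluation game from $(x,\theta)$ at each position $(x,\chi)$ with $\chi$ $\beta$-modal, and let Verifier win there exactly when $\chi\in t$. By Theorem 1, this does not change the winner. The resulting game visits only the new states, so it has at most $2N$ positions. The colour $c$ affects only the outcomes at literals. Hard-wiring $\theta$ and $t$ into the algorithm of Theorem 3 proves the second bound.

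In case (ii), the only new state is $x$. Replace the outermost $\beta$-modal subformulas of $\theta$ by constants according to $t$, and erase the remaining modalities. The stopped game evaluates the resulting formula at a single state. On the two-element lattice, every monotone $F$ satisfies $\mu X.F(X)=F(\mathtt{ff})$ and $\nu X.F(X)=F(\mathtt{tt})$. We may therefore replace $\mu$-variables by $\mathtt{ff}$ and $\nu$-variables by $\mathtt{tt}$, and erase the binders. This leaves a circuit for $g_t$ with at most one gate per subformula of $\theta$. ∎

*Remark 2.* Least fixed points are essential to both theorems when all agents are K or B. If $\varphi$ has none, the instances for $S(\varphi)$ already give a faithful translation, of quadratic size with sharing. Indeed, let them hold throughout $M$, and close the relations of the B-agents under symmetry. If $M,w\models[\gamma]\psi$ and a new $\gamma$-edge leads from $w$ to $w'$, then $M,w'\models\langle\gamma\rangle[\gamma]\psi$. For $\psi\in S(\varphi)$, this gives $M,w'\models\psi$. So Verifier can stay in positions that are true in $M$, and she wins every infinite play.

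### 4.5 Classification Results

**Corollary 13.**

1. *A logic with at least two agents has a polynomial-size faithful translation if and only if it is easy.*
2. *Assume that some language in EXP has no quasi-polynomial-size circuits. A logic with a K-agent has a polynomial-size axiomatic translation if and only if it is easy.*
3. *If a logic with a K-agent and a symmetric agent has a polynomial-size axiomatic translation, then $\mathsf{EXP}\subseteq\mathsf{P/poly}$.*

*Proof.* Every logic in question is easy or has a hard agent. Apply Theorems 6, 11 and 12. ∎

## 5 Conclusions

For logics with at least two agents, we have determined which combinations of $D,T,B,4,5$ admit small faithful translations in the presence of recursion. Wherever such a translation exists, axiom instances provide one, although instances for subformulas may fail. In every other case, one least fixed point forces exponential size.

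**Open Problems and Future Work.** Theorem 12 gives only a conditional lower bound, and it uses an agent without frame conditions. We do not know whether either restriction can be removed. In particular, we have not excluded polynomial-size axiomatic translations that are not faithful for single-agent B or two-agent S5.

Our classification omits the single-agent logics B4, S5, K5 and D5, and our hard formulas use a growing number of propositional variables. Finally, Theorem 11 is exact for the formulas $\varphi_n$, but other formulas may require still larger faithful translations.

## References

1. L. Aceto, A. Achilleos, E. Anastasiadi, A. Francalanza, A. Ingólfsdóttir. Complexity through translations for modal logic with recursion. *GandALF 2022*, EPTCS 370, 34–48.
2. L. Aceto, A. Achilleos, E. Anastasiadi, A. Francalanza, A. Ingólfsdóttir. Complexity results for modal logic with recursion via translations and tableaux. *Logical Methods in Computer Science* 20(3), 14:1–14:53, 2024.
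3. L. Alberucci, A. Facchini. The modal μ-calculus hierarchy over restricted classes of transition systems. *Journal of Symbolic Logic* 74(4), 2009.
4. J. Bradfield, I. Walukiewicz. The mu-calculus and model checking. In *Handbook of Model Checking*, Springer, 2018.
5. C. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. *STOC 2017*.
6. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
7. G. D'Agostino, G. Lenzi. On modal μ-calculus in S5 and applications. *Fundamenta Informaticae* 124(4), 2013.
8. G. De Giacomo. Eliminating "converse" from Converse PDL. *Journal of Logic, Language and Information* 5(2), 1996.
9. D. Fernández-Duque, P. Iliev. Succinctness in subsystems of the spatial μ-calculus. arXiv:1708.03770.
10. M. Fischer, R. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18(2), 1979.
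11. L. Hella, M. Vilander. Formula size games for modal logic and μ-calculus. arXiv:1912.08715.
12. P. Hrubeš. Lower bounds for modal logics. *Journal of Symbolic Logic* 72(3), 2007.
13. D. Kozen. A finite model theorem for the propositional μ-calculus. *Studia Logica* 47(3), 1988.
14. M. Kracht. Reducing modal consequence relations. *Journal of Logic and Computation* 11(6), 2001.
15. J. Krajíček. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic* 62(2), 1997.
16. D. Makinson. A normal modal calculus between T and S4 without the finite model property. *Journal of Symbolic Logic* 34(1), 1969.
17. R. Schmidt, U. Hustadt. The axiomatic translation principle for modal logic. *ACM Transactions on Computational Logic* 8(4), 2007.
18. M. Vardi. Reasoning about the past with two-way automata. *ICALP 1998*.
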